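\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{\bf A short proof of identifiability for nonparametric factor analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The NIFTY model of Xu, Winter, Herring and Dunson is a linear factor model whose factors are monotone functions of uniform latent locations. Its main theorem asserts that anchor features identify the residual covariance, and identify the loadings and mappings up to blockwise rotation. We give a short proof based on one observation: once the known anchor noise is removed, each location is the rank of its anchor, and the model becomes an ordinary regression. This argument, like the original, inverts the anchor mappings. A second elementary argument covers all continuous mappings, including splines with flat pieces, and needs neither anchors nor known variances. The rotation statement is false exactly as printed. We prove its corrected form, recover the printed form under three conventions, and show that none of the three can be omitted.
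\end{abstract}

\noindent{\it Keywords:} Anchor features; Deconvolution; Identifiability; Latent variables.

\section{Introduction}

Factor models describe a high-dimensional observation through a few latent variables, and their parameters can be interpreted only to the extent that the distribution of the data determines them. In the NIFTY model of \citet{xu}, an observation is $\bm x=\bm\Lambda\bm g(\bm u)+\bm\varepsilon$, with $\bm u$ uniform on a $K$-dimensional cube and $\bm\varepsilon$ Gaussian. The loadings and mappings split into blocks $(\bm\Lambda^k,\bm g^k)$, one for each coordinate $u_k$. Theorem~1 of that paper states that, under an anchor condition, the residual covariance is unique, and two parameter values give the same density exactly when
\begin{equation}\label{eq:rotation}
\bm\Lambda^k=\bm\Lambda'^k\bm R^k,\qquad \bm g^k=(\bm R^k)^\top\bm g'^k,\qquad k=1,\ldots,K,
\end{equation}
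for orthogonal matrices $\bm R^k$.

The original proof has three parts. It identifies the locations by expanding Gaussian log-likelihoods and composing inverse mappings, identifies the variances by contradiction, and then constructs a change of basis and shows it to be block diagonal. The likelihoods compared there are conditional on the locations, whereas the theorem concerns marginal densities. We work with the marginal density and show in a few lines that it determines the joint law of the locations and the data. The mean function and the variances are then read off together, and the blocks are compared one at a time.

The statement itself needs a correction, because \eqref{eq:rotation} can fail in three ways. A location can be replaced by $1-u_k$, the change of basis need not be orthogonal, and linearly dependent factors leave the loadings undetermined. The first two are consistent with the original proof, which permits reflections and ends with an invertible matrix. Theorem~\ref{thm:anchor} below is the corrected statement. It uses invertibility of the anchor mappings, as the original proof does. Since the splines in the model may be flat on some intervals, we remove this restriction in Theorem~\ref{thm:spline}, whose proof turns out to need no anchors.

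Anchor conditions have a long record in topic models and factor analysis \citep{arora,bing,moran22}. The closest work to our first argument is \citet{moran26}. From the marginal law, with two proportional strictly monotone anchors per factor, they identify the anchor variances, the factors up to coordinatewise transformations, and then the other variances. Our two tools are standard: known noise is removed by dividing characteristic functions, as in \citet{khemakhem}, and a uniform latent variable is recovered by a probability integral transform, as in \citet{matzkin}.

A second line of work avoids anchors. \citet{bodelet} and \citet{lachapelle} identify additive models under rank conditions on second derivatives, which exclude piecewise linear mappings. \citet{gutch} prove a general uniqueness theorem for independent subspaces, which we do not use. Our second argument borrows three ideas. Restrictions on the support or tails of a signal separate it from unknown noise \citep{schwarz,gassiat}. Bounded sources can be separated through the extremes of linear functions on a product support \citep{vrins,ahuja}. Finally, comonotone variables are functions of their sum \citep{denneberg}. We prove the instances that we need.

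Section~2 sets out the model and the counterexamples, Section~3 states the results, and Section~4 discusses their scope. All proofs are in the appendix.

\section{The NIFTY Framework}

\subsection{Model and notation}

A single observation $\bm x\in\mathbb R^P$ is generated by
\begin{equation}\label{eq:model}
\bm x=\bm m(\bm u)+\bm\varepsilon,\qquad
\bm m(\bm u)=\bm\Lambda\bm g(\bm u)=\sum_{k=1}^K\bm\Lambda^k\bm g^k(u_k).
\end{equation}
The locations $u_1,\ldots,u_K$ are independent $\mathrm U(0,1)$ variables, and $\bm\varepsilon\sim N_P(\bm 0,\bm\Sigma)$ is independent of them, with $\bm\Sigma=\mathrm{diag}(\sigma_1^2,\ldots,\sigma_P^2)$. The block $\bm\Lambda^k$ has $H_k$ columns. The mapping $\bm g^k:(0,1)\to\mathbb R^{H_k}$ is non-constant and has non-decreasing entries $g_h$. We write $\bm\eta^k=\bm g^k(u_k)$ for the factors in block $k$, and $f_\Theta$ for the marginal density of $\bm x$ under $\Theta=(\bm\Lambda,\bm g,\bm\Sigma)$. Primes refer to a second parameter value $\Theta'$.

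We call a mapping \emph{continuous} if it extends continuously to $[0,1]$. This includes the linear splines fitted by \citet[Section~3.1]{xu}. Identities between functions of $\bm u$ hold almost everywhere, and hence everywhere for continuous mappings.

\subsection{Ambiguities other than rotation}

To \emph{reflect} location $k$ is to replace $(\bm\Lambda^k,\bm g^k(t))$ by $(-\bm\Lambda^k,-\bm g^k(1-t))$. The new mappings are non-decreasing, and the effect on $\bm m$ is to replace $u_k$ by $1-u_k$. Thus reflection preserves the density, as does relabeling the locations.

In each example below, $K=1$, $\bm\Sigma=\bm\Sigma'=\bm I$, and the mappings are strictly increasing linear splines. Both parameter values satisfy all the assumptions of \citet{xu}, recalled in Section~3.1, with $x_1$ as the anchor. In each case $f_\Theta=f_{\Theta'}$, but \eqref{eq:rotation} fails. We write $\bm e_j$ for the standard basis vectors.

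\begin{example}[Reflection]\label{ex:reflect}
Take $\Lambda=1$, $g(t)=t$ and $\Lambda'=-1$, $g'(t)=t-1$. Then $m(t)=t$ and $m'(t)=1-t$, whereas \eqref{eq:rotation} would imply $m=m'$.
\end{example}

\begin{example}[Oblique loadings]\label{ex:oblique}
Let $q(t)=t+\max(t-1/2,0)$, and take
\[
\bm\Lambda=\bm I_2,\quad \bm g(t)=\begin{pmatrix}t\\ q(t)\end{pmatrix},\qquad
\bm\Lambda'=\begin{pmatrix}4/5&0\\ 3/5&1\end{pmatrix},\quad
\bm g'(t)=\begin{pmatrix}5t/4\\ q(t)-3t/4\end{pmatrix}.
\]
Then $\bm m=\bm m'$. The only solution of $\bm\Lambda=\bm\Lambda'\bm R$ is $\bm R=(\bm\Lambda')^{-1}$, which is not orthogonal.
\end{example}

\begin{example}[Redundant factors]\label{ex:redundant}
Take $\bm g(t)=\bm g'(t)=(\sqrt2\,t,\ t)^\top$ and
\[
\bm\Lambda=\big[(\bm e_1+\bm e_2)/\sqrt2,\ \bm e_3\big],\qquad
\bm\Lambda'=\big[(\bm e_1+\bm e_3)/\sqrt2,\ \bm e_2\big].
\]
Both mean functions equal $(t,t,t)^\top$. The column spaces differ, so no matrix $\bm R$ satisfies $\bm\Lambda=\bm\Lambda'\bm R$.
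\end{example}

The last example motivates a condition that is needed only to separate $\bm\Lambda$ from $\bm g$.

\begin{definition}[Non-redundancy]
A parameter value is non-redundant if, for each $k$, the function $\bm b^\top\bm g^k$ is constant only when $\bm b=\bm 0$.
\end{definition}

For square-integrable factors, this says that their covariance matrix is nonsingular.

\section{Theoretical Properties}

\subsection{Identifiability with anchor dimensions}

The following are Assumptions 1--3 of \citet{xu}. As in that paper, the anchor indices and their variances are shared by the parameter values being compared.

\begin{assumption}[Anchors]\label{a:anchor}
For each $k$ there is a coordinate $j_k$ whose mean is a non-constant function of the form $m_{j_k}(\bm u)=\lambda_{j_kh}\,g_h(u_k)$, with $g_h$ an entry of $\bm g^k$. We call $\lambda_{j_kh}$ the anchor loading and $g_h$ the anchor mapping.
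\end{assumption}

\begin{assumption}[Loadings]\label{a:rank}
The columns of $\bm\Lambda$ are linearly independent unit vectors.
\end{assumption}

\begin{assumption}[Anchor variances]\label{a:variance}
The variances $\sigma^2_{j_1},\ldots,\sigma^2_{j_K}$ are known.
\end{assumption}

\begin{theorem}\label{thm:anchor}
Let $\Theta$ and $\Theta'$ satisfy Assumptions \ref{a:anchor}--\ref{a:variance}, with strictly increasing anchor mappings.
\begin{itemize}
\item[(a)] (Mean function and residual covariance) We have $f_\Theta=f_{\Theta'}$ if and only if $\bm\Sigma=\bm\Sigma'$ and, after some locations are reflected, $\bm m=\bm m'$.
\item[(b)] (Loadings and factors) If $\Theta$ and $\Theta'$ are non-redundant, then $\bm m=\bm m'$ if and only if there are invertible matrices $\bm R^k$ with
\[
\bm\Lambda^k=\bm\Lambda'^k\bm R^k,\qquad \bm g^k=(\bm R^k)^{-1}\bm g'^k,\qquad k=1,\ldots,K.
\]
The matrix $\bm R^k$ is orthogonal whenever $\bm\Lambda^k$ and $\bm\Lambda'^k$ have orthonormal columns.
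\end{itemize}
\end{theorem}

No continuity or moment condition is imposed, so Gaussian and Gamma factors are covered. The conditional formulation in the original proof also follows. If uniform vectors $\bm u$ and $\bm u'$ give the same conditional law of $\bm x$ under $\Theta$ and $\Theta'$, then averaging gives $f_\Theta=f_{\Theta'}$. Part (a), applied to the anchor coordinates, then yields $u_k'=u_k$ or $u'_k=1-u_k$ almost surely.

\subsection{Identifiability for all continuous mappings}

An anchor mapping with a flat piece cannot be inverted. However, the sum of the factors in a block always determines that block, and these sums can take the place of anchors.

\begin{theorem}\label{thm:spline}
Let $\Theta$ and $\Theta'$ have continuous mappings and satisfy Assumption~\ref{a:rank}. Then $f_\Theta=f_{\Theta'}$ if and only if $K=K'$, $\bm\Sigma=\bm\Sigma'$ and, after the locations are relabeled and some are reflected, $\bm m=\bm m'$. Part (b) of Theorem~\ref{thm:anchor} holds without change.
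\end{theorem}

\subsection{Identifiability up to rotation}

Excluding the three ambiguities of Section~2.2 gives the conclusion printed in \citet{xu}.

\begin{proposition}\label{prop:rotation}
Let $\Theta$ and $\Theta'$ satisfy Assumptions \ref{a:anchor}--\ref{a:variance}, with either all mappings continuous or all anchor mappings strictly increasing. Suppose that both (i) have positive anchor loadings, (ii) have orthonormal columns within each block, and (iii) are non-redundant. Then $f_\Theta=f_{\Theta'}$ if and only if $\bm\Sigma=\bm\Sigma'$ and \eqref{eq:rotation} holds for orthogonal matrices $\bm R^1,\ldots,\bm R^K$.
\end{proposition}

Examples \ref{ex:reflect}, \ref{ex:oblique} and \ref{ex:redundant} violate only (i), (ii) and (iii), respectively, so none of these conventions can be omitted.

\section{Discussion}

For the spline model, Theorem~\ref{thm:spline} shows that anchors serve only to label and orient the locations. The number of locations and all residual variances are determined without them. This concerns the population density, and anchors may still be valuable for estimation and computation.

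The two theorems allow jumps and flat anchors, respectively. The conclusion can fail when both occur, even under conventions (i)--(iii). Let $b(t)$ and $c(t)$ be the first two binary digits of $t$, so that $b$ and $b+c$ are non-decreasing, and take
\[
\bm\Lambda^1=[\bm e_1,\bm e_3],\quad \bm g^1=(b,\ b+c)^\top,\qquad
\bm\Lambda^2=(\bm e_2+\bm e_3)/\sqrt2,\quad \bm g^2=\sqrt2\,b,
\]
with $\bm\Sigma=\bm I_3$. Obtain $\Theta'$ by exchanging the two blocks and exchanging $\bm e_1$ with $\bm e_2$. In both models $x_k$ is an anchor for $u_k$, and the signal is distributed as $(B_1,B_2,B_1+B_2+B_3)$ for independent fair bits $B_i$. Yet $H_1=2$ and $H_1'=1$. Some regularity of the mappings is therefore necessary.

We have not addressed the post-processing and posterior consistency results of \citet{xu}. Example~\ref{ex:oblique} suggests orthonormalizing each block before aligning it by a rotation. Part (b) of Theorem~\ref{thm:anchor} remains valid after this change of basis, since its proof does not use monotonicity.

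\appendix
\section{Proofs}

All the ``if'' statements follow by substitution in \eqref{eq:model}, because reflection and relabeling preserve the law of $\bm u$. We prove the converses.

\subsection*{Proof of Theorem \ref{thm:anchor}}

\subsubsection*{Identifiability of the mean function and residual covariance}

Reflect locations so that all anchor loadings are positive. Let $\bm z$ be $\bm x$ with the $K$ anchor residuals set to zero. Then $\bm x-\bm z$ is independent of $\bm z$ and has a known Gaussian law, whose characteristic function never vanishes. Dividing characteristic functions shows that $f_\Theta$ determines the law of $\bm z$, and in particular the distribution function $F_k$ of $z_{j_k}$.

Since $z_{j_k}$ is a strictly increasing function of the uniform variable $u_k$,
\[
u_k=F_k(z_{j_k}),\qquad k=1,\ldots,K.
\]
Hence $f_\Theta$ determines the joint law of $(\bm u,\bm z)$, and so the conditional law of $\bm z$ given $\bm u$. This conditional law has mean $\bm m(\bm u)$, and variance $\sigma_j^2$ in each non-anchor coordinate $j$. This proves (a).

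\subsubsection*{Identifiability of loadings and factors}

Suppose $\bm m=\bm m'$. Fixing all locations except $u_k$ shows that $\bm\Lambda^k\bm g^k-\bm\Lambda'^k\bm g'^k$ is constant. By non-redundancy, for every $\bm a\in\mathbb R^P$,
\[
\bm a^\top\bm\Lambda^k=\bm 0
\iff \bm a^\top\bm\Lambda^k\bm g^k\text{ is constant}
\iff \bm a^\top\bm\Lambda'^k=\bm 0 .
\]
The columns of $\bm\Lambda^k$ and of $\bm\Lambda'^k$ are therefore bases of the same space, so $\bm\Lambda^k=\bm\Lambda'^k\bm R^k$ with $\bm R^k$ invertible. If both bases are orthonormal, $\bm R^k$ is orthogonal. Finally, $\bm m=\bm m'$ now reads $\sum_k\bm\Lambda'^k\{\bm R^k\bm g^k(u_k)-\bm g'^k(u_k)\}=\bm 0$, and the full column rank of $\bm\Lambda'$ gives $\bm R^k\bm g^k=\bm g'^k$. \qed

\subsection*{Proof of Theorem \ref{thm:spline}}

The proof of part (b) above used only full column rank and non-redundancy, so it applies here. It remains to treat $\bm\Sigma$, $K$ and $\bm m$. Suppose $f_\Theta=f_{\Theta'}$.

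\subsubsection*{Identifiability of residual covariance}

Since $\bm m$ is bounded, $\log E\exp(tx_j)=\sigma_j^2t^2/2+O(t)$ as $t\to\infty$. Thus $\bm\Sigma=\bm\Sigma'$. Dividing characteristic functions shows that the signals $\bm m(\bm u)$ and $\bm m'(\bm u')$ have the same law. By continuity, the support of this law is the compact set
\[
S=\bm m([0,1]^K)=\bm m'([0,1]^{K'}).
\]

\subsubsection*{Identifiability of the blocks}

By full column rank, the factors of either model are linear functions of the signal $\bm y\in S$. Fix left inverses of $\bm\Lambda$ and $\bm\Lambda'$ to extend them linearly to $\mathbb R^P$. Let $s_k(\bm y)$ be the sum of the entries of $\bm\eta^k(\bm y)$, and define $s'_l$ likewise. A sum of non-decreasing functions takes the same value at two points only if every summand does. Therefore
\begin{equation}\label{eq:sum}
\text{on $S$, the value of $s_k$ determines $\bm\eta^k$, and that of $s_l'$ determines $\bm\eta'^l$.}
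\end{equation}

Fix $k$. On $S$ we have $s_k=\sum_l\varphi_l$, where $\varphi_l(\bm y)=s_k\{\bm\Lambda'^l\bm\eta'^l(\bm y)\}$ is linear in $\bm y$. At $\bm y=\bm m'(\bm u')$, the term $\varphi_l$ is a continuous function of $u_l'$ alone, so $(\varphi_1,\ldots,\varphi_{K'})$ maps $S$ onto a product of compact intervals. Consequently, wherever $s_k$ attains its maximum on $S$, so does every $\varphi_l$. This happens at $\bm m(\bm u)$ whenever $u_k=1$. Hence
\[
\varphi_l\{\bm m(\bm u)\}=\sum_{r=1}^K\varphi_l\{\bm\Lambda^r\bm g^r(u_r)\}
\]
is constant on the face $u_k=1$, which forces every term with $r\ne k$ to be constant. Thus each $\varphi_l$ is determined on $S$ by $\bm\eta^k$, and so by $s_k$.

If two of the intervals had positive length, we could raise one $\varphi_l$ and lower another while keeping their sum $s_k$ fixed, a contradiction. So all but one of the $\varphi_l$ are constant, and by \eqref{eq:sum}, $s_k$ is a function of a single $s_l'$. By symmetry, $s'_l$ is a function of a single $s_r$. Here $r=k$, because $s_k\{\bm m(\bm u)\}$ is a non-constant function of $u_k$, while $s_r\{\bm m(\bm u)\}$ depends only on $u_r$. The same reasoning applies with the models exchanged, so this pairs the blocks bijectively. Hence $K=K'$ and, after relabeling, $s_k$ and $s_k'$ determine each other on $S$.

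\subsubsection*{Identifiability of the mean function}

The resulting bijection between the intervals $s_k'(S)$ and $s_k(S)$ has the compact graph $\{(s_k'(\bm y),s_k(\bm y)):\bm y\in S\}$. It is therefore continuous, and so monotone. After reflecting location $k$ of $\Theta'$ if necessary, both $s_k\{\bm m(\bm u)\}$ and $s_k\{\bm m'(\bm u)\}$ are continuous non-decreasing functions of $u_k$ alone. They have the same law, so both equal its quantile function. This holds for every $k$, and by \eqref{eq:sum} the values of $s_1,\ldots,s_K$ determine a point of $S$. Hence $\bm m=\bm m'$. \qed

\subsection*{Proof of Proposition \ref{prop:rotation}}

By Theorem~\ref{thm:anchor} or Theorem~\ref{thm:spline}, $\bm\Sigma=\bm\Sigma'$, and $\bm m$ and $\bm m'$ agree up to relabeling and reflection. Coordinate $j_k$ of each is a non-constant, non-decreasing function of $u_k$. No location can therefore have been relabeled or reflected, and $\bm m=\bm m'$. Part (b) gives \eqref{eq:rotation}. \qed

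\end{document}
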